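# LOWER BOUNDS FOR THE PRIMAL-DUAL SYMMETRIC NETWORK SIMPLEX METHOD FROM EVERY PRIMAL STARTING TREE

Claude

*Autonomous unpublished manuscript*

*Abstract* Muramatsu's network simplex method starts from a primal and a dual feasible spanning tree, lowers the costs of primal tree arcs, and restores them one at a time. With $n$ nodes and integral supplies of absolute value at most $B$, it makes at most $2n^3B$ primal pivots. For every $0<\varepsilon<1$ we construct networks with nonnegative costs and $B=2^{\Theta(n)}$ on which the method, started from the zero dual solution, makes at least $(2n^3B)^{1-\varepsilon}$ primal pivots. This holds for every primal starting tree, every restoration order and every way of breaking ties. For particular starting trees and the order proposed by Muramatsu, we also show that $2n^3B$ is tight up to a constant factor when $n$ is at least a large constant times $\log 2B$, and that his bound $n(n-1)/2$ for shortest paths can be attained exactly.

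### 1. Introduction

Consider a connected directed graph $G=(N,\mathcal A)$ with $n$ nodes, arc costs $c_{ij}$, and supplies $b_i$ that sum to zero. The uncapacitated minimum-cost network-flow problem on $G$ and its dual are

$$\langle P\rangle\quad \min\Big\{\sum_{(i,j)\in\mathcal A} c_{ij}x_{ij}\ \Big|\ \sum_j x_{ij}-\sum_j x_{ji}=b_i\ \ (i\in N),\ \ x\ge 0\Big\},$$

$$\langle D\rangle\quad \max\Big\{\sum_{i\in N} b_iy_i\ \Big|\ z_{ij}=c_{ij}-y_i+y_j\ge 0\ \ ((i,j)\in\mathcal A)\Big\}.$$

Muramatsu [12] adapted the pivoting rule of Chen, Pardalos and Saunders [5] to this pair. Let the data be integral and put $B=\max_i|b_i|$. His procedure *primal-dual-pivot* needs a primal and a dual feasible tree that differ in one arc, and makes at most $2n^2B$ primal pivots. His procedure *solve-network* accepts trees that differ in any number of arcs, and makes at most $2n^3B$. For shortest paths he obtained the bounds $n-1$ and $n(n-1)/2$, the latter for a specific order of treating the arcs. He left open whether the two procedures are polynomial in general.

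A single bad run is not hard to find. As Section 2 explains, *primal-dual-pivot* is a parametric simplex method [10], and Zadeh's network [14] is exponential for such methods; see also Ruhe [13] and Disser and Skutella [8]. For general linear programs, an exponential example for the rule of [5] is due to Dosios and Paparrizos [9]. These examples prescribe the start. In *solve-network*, however, the user chooses the primal tree and thereby rewrites up to $n-1$ costs of the instance. The user also chooses the order in which those costs return. One might hope that good choices always disarm a bad example.

Our main result rules this out. We construct networks with nonnegative costs on which, from the zero dual solution, *every* primal tree and *every* order lead to at least $(2n^3B)^{1-\varepsilon}$ primal pivots, with $B$ exponential in $n$ (Theorem 4 and Corollary 7). Thus no method of choosing the primal tree and the order makes the procedure polynomial, or even lowers the exponent of $B$. We know of no earlier lower bound that covers all these choices.

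The closest result in spirit is due to Black [2], who gave a polytope, an objective and a vertex from which every shadow path is exponentially long; see also Black and Xue [3]. Black fixes the starting vertex and considers all straight segments in cost space, on a general polytope. We consider all starting vertices and all of Muramatsu's axis-parallel cost paths, on a network.

We also examine the four bounds of [12] for particular starting trees and Muramatsu's own order. The two pseudopolynomial bounds are tight up to constant factors when $n$ is at least a large constant times $\log 2B$ (Theorem 8). The two shortest-path bounds can be attained exactly (Theorem 9).

Some ingredients are borrowed. The ladder of Section 3 is a variant of Zadeh's doubling construction. Letting a doubling construction repeat a smaller gadget, as in Section 5, follows [4, 6]. Geometrically growing data were used to make a flow evaluate a circuit in [11]. The new ingredients are a ladder that survives the lowering of any feasible tree, and a device that operates it under any restoration order.

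Section 2 reduces the counting of pivots to the counting of breakpoints, and Section 3 introduces our building blocks. The main theorem is proved in Section 4. Sections 5 and 6 treat the pseudopolynomial and the shortest-path bounds.

We fix a root $o$, normalize $y_o=0$, and write $b(W)=\sum_{i\in W}b_i$. The supply of $o$ always balances the others. An arc is *tight* if $z_{ij}=0$. The supplies are *nondegenerate* if $b(W)\neq0$ for every nonempty $W\subseteq N-\{o\}$. In that case the support of every feasible flow connects all nodes. By complementary slackness, $\langle D\rangle$ then has at most one optimal solution, which we call the *optimal potential*.

**Definition 1 Perturbation**: Given integer *weights* $\beta_i$ for $i\ne o$, a perturbation of $\beta$ is a supply vector with $b_i=\beta_i+\eta_i$ for $i\neq o$, where $\eta_i>0$ and $\sum_{i\neq o}\eta_i<1$.

A perturbation is nondegenerate, and $b(W)>0$ holds exactly when $\beta(W)\ge0$.

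### 2. The Pivoting Rule as a Parametric Method

We first restate the procedures of [12]. Procedure *primal-dual-pivot* keeps a primal feasible tree $\mathcal T_P$ with flow $x$, and a dual feasible tree $\mathcal T_D=\mathcal T_P-(u,v)+e$ with potential $y$. Let $U$ be the component of $u$ in $\mathcal T_P-(u,v)$.

- If $e$ leaves $U$, a *primal pivot* brings $e$ into $\mathcal T_P$. The leaving arc is chosen by Cunningham's rule [7].
- If $e$ enters $U$, a *dual pivot* raises $y$ uniformly on $U$ until an arc leaving $U$ becomes tight. That arc replaces $e$ in $\mathcal T_D$.

The procedure stops when $x_{uv}z_{uv}=0$.

Procedure *solve-network* receives a dual feasible tree $\bar{\mathcal T}_D$ with potential $\bar y$, and a primal tree $\bar{\mathcal T}_P$ that is *strongly feasible*: it is feasible, and its arcs of flow zero point toward $o$. The procedure lowers the cost of each arc $(i,j)$ of $\mathcal R=\bar{\mathcal T}_P\setminus\bar{\mathcal T}_D$ to $\bar c_{ij}=\bar y_i-\bar y_j$, which makes $\bar{\mathcal T}_P$ optimal.

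It then runs one *stage* for each $(u,v)\in\mathcal R$, in any order. The stage gives $(u,v)$ its true cost. If $(u,v)$ is in the current tree, $y$ is raised on $U$ until an arc leaving $U$ is tight, and *primal-dual-pivot* is called unless that arc is $(u,v)$. The *least-flow rule* of [12, Sections 5 and 6] always restores next an arc whose current flow is smallest.

**Lemma 1** *Let $b$ be nondegenerate, and consider the stage of $(u,v)$. Let $y(\lambda)$ be the optimal potential when $(u,v)$ has cost $\lambda$ and all other arcs have their current costs. The number of primal pivots in the stage is at least the number of breakpoints of $y(\lambda)$ in $(\bar c_{uv},c_{uv})$.*

*Proof*: If $(u,v)$ is not in the tree, $y(\lambda)$ is constant. Otherwise regard each increase of $y$ on $U$ as continuous, and put $\lambda=y_u-y_v$. Then $\lambda$ rises continuously from $\bar c_{uv}$. At every moment $y$ is dual feasible for the cost $\lambda$ and tight on $\mathcal T_P$, so $y=y(\lambda)$.

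By nondegeneracy, the stage ends either with $\lambda=c_{uv}$ or with $(u,v)$ leaving the tree. In the second case the last tree stays optimal for all larger $\lambda$. The potential of a fixed tree is affine in $\lambda$, so each breakpoint requires a primal pivot. $\square$

In Section 5 the supplies will be the weights $\beta$ themselves. A tree arc that cuts off a set $W\not\ni o$ carries $\beta(W)$ if it points toward $o$, and $-\beta(W)$ otherwise. Hence a tree is strongly feasible for $\beta$ exactly when it is feasible for a perturbation $b$. Cunningham's rule preserves strong feasibility [1, 7]. So, for a given order, a run for $\beta$ is also a run for $b$, provided that $(u,v)$ never has flow zero while it is in the tree.

### 3. Circuit Networks and Ladders

**Definition 2 Circuit**: The nodes are linearly ordered, beginning with $o$. Every other node $g$ is a *gate*, with a nonempty set of earlier nodes as *inputs*. A *min-gate* has an arc $(g,j)$ to each input $j$, and a *max-gate* has an arc $(j,g)$ from each input $j$. These are the *input arcs* of $g$, and there are no other arcs.

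A circuit has no directed cycle, because the latest node of such a cycle would have input arcs in both directions. Thus $\langle D\rangle$ is feasible for all costs. Its constraints say that

$$y_g\le\min_j\,(y_j+c_{gj})\ \text{ for a min-gate},\qquad y_g\ge\max_j\,(y_j-c_{jg})\ \text{ for a max-gate}.$$

We say that $g$ *computes* if equality holds. We specify gates by formulas such as $g=\min(j+c,\,j')$, where an omitted cost is zero. We also write $y(g)$ and $\beta(g)$ for $y_g$ and $\beta_g$. In this section the supplies are a perturbation of the weights.

Suppose that each gate chooses one of its inputs as its *parent*. The chosen arcs form a spanning tree. Let $W_g$ consist of $g$ and its descendants. Call $g$ *well signed* if it is a min-gate with $b(W_g)>0$ or a max-gate with $b(W_g)<0$. If all gates are well signed, the tree is feasible.

A gate is *active* if every feasible flow is positive on one of its input arcs. An active gate computes at the optimal potential, and every feasible tree contains one of its input arcs.

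A gate $g$ is *dominant* if $|\beta_g|$ exceeds the sum of $|\beta_j|$ over all later gates $j$, with $\beta_g>0$ for a min-gate and $\beta_g<0$ for a max-gate. A dominant gate is well signed under every choice of parents.

**Lemma 2** *A dominant gate is active.*

*Proof*: For a min-gate $g$, let $W$ consist of $g$ and all later max-gates. Then $b(W)>0$, and only input arcs of $g$ leave $W$. For a max-gate $g$, let $W$ consist of $g$ and all later min-gates. Then $b(W)<0$, and only input arcs of $g$ enter $W$. $\square$

Let $h,K\ge1$ and $M=2^h$. Given distinct nodes $p_h,q_h,X_1,\dots,X_K$, a *ladder* consists of the following gates, for $i=h,h-1,\dots,1$:

$$\begin{aligned}
f_i^a&=\max(q_i,X_a)\qquad(a=1,\dots,K),\\
w_i&=\min(f_i^1+2^{i-1},\dots,f_i^K+2^{i-1}),\\
p_{i-1}&=\max(p_i,w_i),\qquad q_{i-1}=\min(p_i,w_i).
\end{aligned}$$

Their weights are

$$\begin{gathered}
\beta(f_i^a)=-3\cdot2^i,\quad \beta(w_i)=2^i\quad(1\le i\le h),\qquad \beta(p_i)=-2^i\quad(0\le i<h),\\
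\beta(q_i)=3\cdot2^i\quad(0<i<h),\qquad\beta(q_0)=1.
\end{gathered}$$

The ladder may be followed by *probes*, which are min-gates of weight zero with inputs $p_0$ and $q_0$. Apart from the uses just listed, no ladder gate or probe is an input of any gate.

A potential $y$ puts the ladder in *mode $a$ with signal* $\mu\in[0,M]$ if

$$y(X_a)=y(q_h),\qquad y(p_h)=y(q_h)+\mu,\qquad y(X_{a'})\ge y(q_h)+M\quad(a'\ne a).\tag{3.1}$$

The next lemma shows that in mode $a$ only the $a$-th input arc of each $w_i$ matters, even if the other input arcs have been made free.

**Lemma 3** *Fix $a$. Suppose that each input arc of each $w_i$ has its true cost or cost zero, and let $\gamma_i\in\{0,2^{i-1}\}$ be the cost of $(w_i,f_i^a)$. Put*

$$\phi(\mu)=\big|\cdots\big|\,|\mu-\gamma_h|-\gamma_{h-1}\big|\cdots-\gamma_1\big|.$$

1. *Suppose that, for every $i$, the parent of $f_i^a$ is $q_i$, the parent of $w_i$ is $f_i^a$, and the parent of $f_i^{a'}$ is $X_{a'}$ for $a'\neq a$. Then all ladder gates and probes are well signed.*
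2. *If the optimal potential $y$ satisfies (3.1), then all ladder gates and probes compute, and $y(p_0)-y(q_0)=\phi(\mu)$.*
3. *If $\nu$ of the $\gamma_i$ are nonzero, then $\phi$ has at least $2^\nu-1$ breakpoints in $(0,M)$. If $\nu=h$, then $\phi$ traverses $[0,1]$ exactly $2^h$ times on $[0,M]$.*

*Proof*: 1. For $j<h$, form the blocks $\{p_j\}$ and $\{q_j,f_j^a,w_j\}$, the latter being $\{q_0\}$ when $j=0$. Their weights are $-2^j$ and $2^j$. Apart from probes, the proper descendants of $p_i$, and those of $w_i$, form a union of blocks with $j<i$. The weight of such a union has absolute value at most $2^i-1$.

Hence $\beta(W_g)\ge1$ for $g=w_i,q_i$, and $\beta(W_g)\le-1$ for $g=p_i,f_i^a$. The gates $f_i^{a'}$ with $a'\ne a$ are leaves of negative weight. The probes are leaves of positive supply.

2. Let $y'$ equal $y$ outside the ladder and its probes, and let $y'$ be given on them by the gate formulas. Then $y'$ is dual feasible. Measure all potentials relative to $y(q_h)$. We claim that

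$$0\le y'(q_i)\le M-2^i,\qquad y'(q_i)\le y'(p_i).$$

This holds for $i=h$. If it holds for $i$, then $y'(f_i^a)=y'(q_i)$, while $y'(f_i^{a'})=y(X_{a'})\ge M$ for $a'\neq a$. Since $y'(q_i)+\gamma_i\le M-2^{i-1}$, we get $y'(w_i)=y'(q_i)+\gamma_i$. The claim for $i-1$ follows, and so does

$$y'(p_{i-1})-y'(q_{i-1})=|y'(p_i)-y'(q_i)-\gamma_i|.$$

Thus $y'(p_0)-y'(q_0)=\phi(\mu)$.

The parent arcs prescribed in part 1 are tight at $y'$. Give the remaining ladder gates and probes parent arcs that are also tight at $y'$, and send $|b(W_g)|$ units along the parent arc of each ladder gate or probe $g$. By part 1, this vector $x\ge0$ satisfies flow conservation at all these gates. Therefore

$$\sum_g b_g(y'_g-y_g)=\sum_e x_e\big(z_e(y)-z_e(y')\big)=\sum_e x_ez_e(y)\ge0.$$

So $y'$ is optimal, and $y'=y$ by uniqueness.

3. All slopes are $\pm1$. If $\gamma_i=2^{i-1}$, the map $\mu\mapsto|\mu-\gamma_i|$ sends $[0,2^i]$ twice onto $[0,2^{i-1}]$. It therefore doubles the breakpoints of the later maps and adds one. If $\gamma_i=0$, it is the identity on $[0,2^{i-1}]$ and loses none. Both statements follow by induction. $\square$

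### 4. A Lower Bound for Every Primal Tree and Every Order

**Theorem 4** *For all integers $K\ge3$ and $h\ge1$ there is a feasible instance with nondegenerate integral supplies and integral costs in $[0,2K2^h]$ such that*

$$h\le n=O(K^3+K^2h),\qquad 2^h\le B\le n\,2^{h+O(K^3)},$$

*and the following holds. The zero-cost arcs contain a spanning tree. Let $\bar{\mathcal T}_D$ be any such tree, and let $\bar{\mathcal T}_P$ be any primal feasible spanning tree. For every restoration order and every way of breaking ties, some stage of solve-network makes at least $2^{(1-2/K)h}-1$ primal pivots.*

The plan is as follows. A feasible tree can lower at most two input arcs of each $w_i$, so it leaves some mode of a ladder almost intact. It therefore suffices to drive one ladder through all its modes. The difficulty is that the arcs that do the driving are lowered too, and return in an arbitrary order. We use groups of identical arcs and sort their effects, so that the order within a group is irrelevant. The first restored arc of a group sets up a reference potential. The group that starts last finds all references in place, and its remaining arcs do the driving.

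The circuit begins with a *driver*. Put $H_0=o$. For $j=2K-1,2K-2,\dots,1$, *group* $j$ has $2K+1$ gates with a single input, called *pins*:

- If $j\ge K$, each pin is $\min(H_0+jM)$. We put $\ell=0$ and $\ell'=j$.
- If $j<K$, each pin is $\max(H_{2K-1}-(2K-1-j)M)$. We put $\ell=j$ and $\ell'=2K-1$.

In both cases $\ell'-\ell\ge K$. The pins of a group feed a sorting network of $O(K^2)$ comparators. A comparator is a min-gate and a max-gate on the same two inputs, with zero costs. Let $H_j$ be the largest output if $j\ge K$, and the smallest output if $j<K$. Call the other outputs $Z_1,\dots,Z_{2K}$, from largest to smallest.

After all the groups, we add for each group the gates

$$\begin{gathered}
Y_a=\max(H_{\ell+a-1},Z_{2a-1}),\qquad X_a=\max(H_{\ell+a-1},Z_{2a})\qquad(a=1,\dots,K),\\
p_h=\min(Y_1,\dots,Y_K),\qquad q_h=\min(X_1,\dots,X_K).
\end{gathered}$$

The driver ends with a min-gate $\sigma$ that has all earlier nodes as inputs, at zero cost. It is followed by one ladder for each group, built on that group's $p_h,q_h,X_1,\dots,X_K$. There are no probes.

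Going from the last driver gate to the first, give each the dominant weight of least absolute value. Use the perturbation $\eta_i=1/n$. Multiplying all supplies by $n$ makes them integral and does not affect any pivot.

The driver has $O(K^3)$ gates. The ladders have $(2K-1)(K+3)h$ gates, of total absolute weight $O(K^22^h)$. This gives the stated bounds on $n$ and $B$. The instance is feasible by dominance and Lemma 3(1).

The zero-cost arcs connect the driver through $\sigma$. They also join $f_i^a$ to $X_a$, join $p_{i-1}$ and $q_{i-1}$ to $p_i$, and join $w_i$ to $p_{i-1}$. So they contain a spanning tree, and any such tree is dual feasible with $\bar y=0$. Consequently *solve-network* begins with cost zero on all arcs of $\bar{\mathcal T}_P$, and with the true costs elsewhere.

**Lemma 5** *In every run there is a group with the following property. For each $a\in\{1,\dots,K\}$, some stage restores a pin arc of this group and contains an interval of $\lambda$ on which $y(\lambda)$ puts the group's ladder in mode $a$, with a signal that traverses $[0,M]$ at unit speed.*

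*Proof*: By Lemma 2, all driver gates compute at the optimal potential, whatever the current costs. Each pin is active and has a single input arc, of positive cost. That arc lies in $\bar{\mathcal T}_P$ and not in $\bar{\mathcal T}_D$, so it has a stage of its own.

Choose the group whose first restored pin arc comes latest. After the stage of that arc, every group has a restored pin. A restored pin is extreme in its group, so from then on

$$y(H_j)=jM\qquad(0\le j\le 2K-1).$$

This follows first for $j\ge K$, and then for $j<K$ from $y(H_{2K-1})=(2K-1)M$.

The chosen group has $2K$ stages left. In each of them one pin moves from one end of $I=[\ell M,\ell'M]$ to the other, while the other pins rest at the ends. All pins of the group move in the same direction. Hence for each $r\in\{1,\dots,2K\}$ there is a stage in which $y(Z_r)$ traverses $I$, while

$$y(Z_{r'})=\ell'M\quad(r'<r),\qquad y(Z_{r'})=\ell M\quad(r'>r).$$

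Take $r=2a-1$ and $\rho=(\ell+a-1)M$. Since $\ell'-\ell\ge K$, we have $[\rho,\rho+M]\subseteq I$. When $y(Z_r)=\rho+\mu$ with $0\le\mu\le M$, we have $y(X_a)=\rho$ and $y(Y_a)=\rho+\mu$. For the other indices,

$$y(X_{a'})=y(Y_{a'})=\begin{cases}\ell'M&(a'<a),\\(\ell+a'-1)M&(a'>a),\end{cases}$$

and both values are at least $\rho+M$. Thus $y(q_h)=\rho$ and $y(p_h)=\rho+\mu$, and (3.1) holds. $\square$

**Lemma 6** *A primal feasible tree contains at most two input arcs of each gate $w_i$.*

*Proof*: The tree contains an input arc of every driver gate, so it connects the driver without leaving it.

Each $f_i^a$ is also active. Indeed, the set $\{f_i^a,w_i,q_{i-1}\}$ has weight at most $-3\cdot2^i+2^i+3\cdot2^{i-1}\le-1$, and only input arcs of $f_i^a$ enter it. So the tree joins each $f_i^a$ directly to $q_i$ or to the driver node $X_a$.

Suppose that the tree contains three arcs $(w_i,f_i^a)$. Then two of their heads are both joined to $q_i$, or are both joined to the driver. Either case closes a cycle in the tree. $\square$

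*Proof of Theorem 4*: Consider the ladder of the group given by Lemma 5. By Lemma 6, $\bar{\mathcal T}_P$ contains at most $2h$ of its arcs $(w_i,f_i^a)$. So for some $a$ it contains at most $2h/K$ of the $h$ arcs with that index. The others keep their true costs throughout the run.

Take the stage that Lemma 5 provides for this $a$. It restores a pin arc, so the $\gamma_i$ are constant during it, and at least $(1-2/K)h$ of them are nonzero. By Lemma 3, the function $y(p_0)-y(q_0)$ has at least $2^{(1-2/K)h}-1$ breakpoints in this stage. Lemma 1 completes the proof. $\square$

**Corollary 7** *For each $0<\varepsilon<1$ there are arbitrarily large instances with nonnegative costs and $B=2^{\Theta(n)}$, the constants depending on $\varepsilon$, with the following property. Started from a dual tree of zero-cost arcs, solve-network makes at least $(2n^3B)^{1-\varepsilon}$ primal pivots for every primal feasible tree, every order and every way of breaking ties.*

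*Proof*: Fix an integer $K>2/\varepsilon$ and let $h$ grow. Then $n=\Theta(h)$ and $\log_2(2n^3B)=h+O(\log h)$, while $1-2/K>1-\varepsilon$. $\square$

### 5. Tightness of the Pseudopolynomial Bounds

Corollary 7 determines the exponent of $B$ but not that of $n$. For the least-flow rule we can determine both.

**Theorem 8** *There is a constant $c_0$ such that, for all integers $B\ge1$ and $n\ge c_0\log_2(2B)$, some instance with $n$ nodes, integral data and $|b_i|\le B$ has a starting pair with the following property. Under the least-flow rule, solve-network calls primal-dual-pivot $\Omega(n)$ times, and each call makes $\Omega(n^2B)$ primal pivots, however ties are broken.*

*Proof*: Let $k\ge2$, $h=\lfloor\log_2(kB)\rfloor$ and $M=2^h$. Put $v_0=o$, and build the gates

$$\begin{aligned}
v_j&=\max(v_{j-1}-3M)\qquad(j=1,\dots,k),\\
\sigma&=\min(v_0,\dots,v_k),\\
E_r&=\max\big(v_j-(k-j)M:\ 0\le j\le k,\ j\equiv r \bmod 2\big)\qquad(r=0,1),\\
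p_h&=\max(E_0,E_1),\qquad X_1=\min(E_0,E_1),\qquad q_h=\min(X_1).
\end{aligned}$$

Append a ladder with $K=1$, and the probes $t_l=\min(p_0,\ q_0+l/(k+1))$ for $l=1,\dots,k$. Give each $v_j$ weight $-1$ and give $\sigma$ weight $0$. Give $E_0,E_1,p_h,X_1,q_h$ the dominant weights of least absolute value.

The supplies are the weights $\beta$, and we analyze the run through a perturbation $b$. The instance is feasible for $b$: choose $o$ as the parent of $\sigma$, and use dominance and Lemma 3(1). Each $v_j$ is active, since $b(\{v_j,\sigma\})<0$ and only the *path arc* $(v_{j-1},v_j)$ enters this set.

Let $\bar{\mathcal T}_P$ be an optimal tree for $b$ when the path arcs have cost zero. It contains all path arcs, and hence exactly one arc at $\sigma$. Its potential vanishes on $v_0,\dots,v_k,\sigma$. Replace the path arcs by the other $k$ arcs at $\sigma$. This gives a tree $\bar{\mathcal T}_D$ with the same potential, which is dual feasible for the true costs. Thus $\mathcal R$ is the path, and its costs are lowered to zero.

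In every feasible flow for $\beta$, the arcs at $\sigma$ carry nothing. So the flows on the path arcs are positive and strictly decreasing along the path. The least-flow rule therefore restores $(v_{j-1},v_j)$ for $j=k,\dots,1$ in this order. By the remark after Lemma 1, the run is also a run for $b$.

In the stage of $(v_{j-1},v_j)$, we have $y(v_i)=0$ for $i<j$, and $y(v_i)=-\lambda-3M(i-j)$ for $i\ge j$. Thus $y(v_i)-(k-i)M\le-(k-j+2)M$ unless $i\in\{j-1,j\}$. For $0\le\lambda\le M$ it follows that

$$\{y(E_0),y(E_1)\}=\{-(k-j)M-\lambda,\ -(k-j+1)M\}.$$

So the ladder is in mode 1 with signal $M-\lambda$, and all its arcs have their true costs. By Lemma 3,

$$y(t_l)-y(q_0)=\min\big(\phi(M-\lambda),\ l/(k+1)\big).$$

Each of the $2^h$ traversals of $[0,1]$ by $\phi$ therefore yields $k$ distinct breakpoints. By Lemma 1, each of the $k$ stages makes at least $k2^h\ge k^2B/2$ primal pivots.

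It remains to adjust the data. Multiply the costs by $k+1$. The absolute supplies, including that of $o$, sum to $O(kB)$. Whenever $|\beta_i|>B$, distribute $\beta_i$ over $\lceil|\beta_i|/B\rceil$ new nodes, in nonzero integer parts of the same sign and of absolute value at most $B$. Join each new node to $i$ by one zero-cost arc in the direction of its flow. These arcs lie in every spanning tree and on no cycle, so the pivots do not change.

The network now has $O(k+\log 2B)$ nodes. If $c_0$ is large enough, we can take $k=\Omega(n)$ and have at most $n$ nodes. Any missing nodes are added with supply zero and a single arc to $o$. $\square$

### 6. The Shortest-Path Problem

Here the source has supply $n-1$ and every other node has supply $-1$. These supplies are nondegenerate. With the source as root, the optimal potential is minus the distance from the source. Theorems 10 and 11 of [12] give at most $n-1$ primal pivots per call, and at most $n(n-1)/2$ in total under the least-flow rule.

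**Theorem 9** *For every $n\ge3$ there are a shortest-path instance with nonnegative costs, a starting pair, and an order obeying the least-flow rule for which solve-network makes exactly $n(n-1)/2$ primal pivots. The last call makes exactly $n-1$.*

*Proof*: The nodes are $1,\dots,n$, and the source is $n$. Put $L=n^2$. The arcs are:

- $(i,j)$ with cost $i(L-j)$, for $i\ge j+2$ and for $(i,j)=(2,1)$;
- $e_k=(k+1,k)$ with cost $n^3$, for $2\le k\le n-1$;
- $(1,j)$ with cost $0$, for $2\le j\le n$.

The arcs of the third kind form $\bar{\mathcal T}_D$. Let $e_1=(n,1)$ and $\bar{\mathcal T}_P=\{e_1,\dots,e_{n-1}\}$. All these arcs are lowered to cost zero, and we restore them in the order $e_1,e_2,\dots,e_{n-1}$.

We claim that after $k\ge1$ stages the distances are

$$d_k(j)=\begin{cases}(k+1)(L-j)&(j<k),\\(k+1)(L-1)&(j=k),\\0&(j>k).\end{cases}$$

The cases $j>k$ and $k=1$ are immediate. For $k\ge2$, the values for $j\le k$ are attained by the arc $(k+1,j)$ when $j<k$, and by the path $k+1,1,k$ when $j=k$. All are at most $(k+1)(L-1)$.

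To see that nothing is shorter, consider the last arc of a path that leaves $\{k+1,\dots,n\}$. If it is $e_k$, it costs $n^3$. If its tail exceeds $k+1$, it costs at least $(k+2)(L-k)$. Both amounts exceed $(k+1)(L-1)$. Otherwise it is $(k+1,j')$ with $j'<k$, and costs at least $(k+1)(L-k+1)$. Every positive cost is at least $L$, so a further arc of positive cost would also take the total above $(k+1)(L-1)$. The only zero-cost arcs within $\{1,\dots,k\}$ leave node 1. This proves the claim.

The order obeys the least-flow rule. Initially $e_1$ carries one unit, which is the minimum and ties with $e_2$. Before stage $k\ge2$, the arcs $e_k,\dots,e_{n-1}$ form the only zero-length simple path from the source to $k$. They are therefore in the tree, and their flows increase strictly with the index.

In stage 1, the distance of node 1 grows by $2(L-1)$. In stage $k\ge2$, the distances of the nodes $1,\dots,k$ grow by

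$$L-j\quad(j\le k-2),\qquad L-(k^2-k-1)\quad(j=k-1),\qquad(k+1)(L-1)\quad(j=k).$$

In each stage these increments are distinct, positive, and smaller than the true cost of $e_k$. As a function of the cost $\lambda$ of $e_k$, a distance has the form $\min(\alpha+\lambda,\alpha')$. So each of these $k$ distances has a breakpoint where $\lambda$ equals its increment.

By Lemma 1, stage $k$ makes at least $k$ primal pivots. The upper bounds of [12] give equality. $\square$

### 7. Concluding Remarks

We have obtained three limits on improving the results of [12]:

1. From the zero dual solution, no choice of primal tree and restoration order guarantees $\mathrm{poly}(n)\,B^{1-\varepsilon}$ pivots for any fixed $\varepsilon>0$.
2. For $n\ge c_0\log_2(2B)$, the bounds $2n^2B$ and $2n^3B$ are tight up to constant factors, even under the least-flow rule.
3. The shortest-path bounds $n-1$ and $n(n-1)/2$ can be attained exactly.

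Theorem 4 restricts the dual start, and some restriction is necessary, since the two starting trees could be the same optimal tree. The theorem concerns the procedure as defined in [12], which does not test optimality for the true costs between stages. It therefore applies even when $\bar{\mathcal T}_P$ is already optimal.

That case shows where the pivots come from. An optimal $\bar{\mathcal T}_P$ is optimal for both the lowered and the true costs, and hence on the whole segment between them. Raising all costs together would need no pivot, whereas raising them one at a time needs exponentially many in every order. Our argument does not cover variants that restore each cost in several installments, and their complexity is a natural question for further study.

### References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin: *Network Flows* (Prentice Hall, 1993).

[2] A. E. Black: Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886 (2024).

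[3] A. E. Black and L. Xue: Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628 (2026).

[4] T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin, and C. Rösner: Smoothed analysis of the successive shortest path algorithm. arXiv:1501.05493 (2015).

[5] H.-D. Chen, P. M. Pardalos, and M. A. Saunders: The simplex algorithm with a new primal and dual pivot rule. *Operations Research Letters*, **16** (1994) 121–127.

[6] K. Cornelissen and B. Manthey: Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm. arXiv:1504.08251 (2015).

[7] W. H. Cunningham: A network simplex method. *Mathematical Programming*, **11** (1976) 105–116.

[8] Y. Disser and M. Skutella: The simplex algorithm is NP-mighty. arXiv:1311.5935 (2013).

[9] K. Dosios and K. Paparrizos: Resolution of the problem of degeneracy in a primal and dual simplex algorithm. *Operations Research Letters*, **20** (1997) 45–50.

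[10] S. Gass and T. Saaty: The computational algorithm for the parametric objective function. *Naval Research Logistics Quarterly*, **2** (1955) 39–45.

[11] L. M. Goldschlager, R. A. Shaw, and J. Staples: The maximum flow problem is log space complete for P. *Theoretical Computer Science*, **21** (1982) 105–111.

[12] M. Muramatsu: On network simplex method using the primal-dual symmetric pivoting rule. *Journal of the Operations Research Society of Japan*, **43** (2000) 149–161.

[13] G. Ruhe: Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh. *Zeitschrift für Operations Research*, **32** (1988) 9–27.

[14] N. Zadeh: A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, **5** (1973) 255–266.
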